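# Subgraph densities in Markov dynamic networks with unknown pair-specific error rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of subgraph densities from a sequence of noisy network snapshots when every node pair has its own unknown type I and type II error rates. Edges evolve as independent two-state Markov chains, and errors are conditionally independent. All rates are constant in time and bounded away from degeneracy, and equilibrium edge probabilities are below one half. If the initial and equilibrium edge probabilities form matrices of bounded rank, we prove that nine snapshots are necessary and sufficient for uniformly consistent estimation of initial subgraph densities. With nine snapshots of $n$ nodes, a polynomial-time estimator attains the optimal rate $1/n$, with no structure imposed on the error rates or the speeds of evolution. No fixed number of exact replicates of a static network permits uniform consistency. For sufficiently smooth graphons we obtain confidence intervals for population densities. If the initial network and all four rates of every pair are unstructured, order $\log n$ snapshots suffice for the rate $1/n$, and are necessary for edge density.

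**Keywords:** heterogeneity; hidden Markov model; incidental parameters; measurement error; temporal networks

## 1 Introduction

The edges of an observed network are usually the output of a measurement process, and some edges are much easier to measure than others. A thresholded correlation detects a strong connection more often than a weak one. A proximity sensor repeatedly links two people who merely share a wall. Errors of this kind bias network summaries, and the bias depends on error rates which differ from one node pair to the next.

Existing theory largely excludes such variation. Balachandran et al. (2017) described how edge errors propagate to subgraph counts. Chang et al. (2022) estimated subgraph densities from three replicates of one network, with two unknown error rates shared by all pairs. Le et al. (2018) allowed the rates to follow a block structure. Amed and Banerjee (2026) corrected turnover between two snapshots using known rates.

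Our starting point is MacDonald and Kolaczyk (2026), who replaced replicates by snapshots of an evolving network. Their model has an arbitrary initial network, two common error rates and two common evolution rates, and its identifiability is checked numerically. They leave heterogeneous rates open, and suggest that a growing number of parameters may call for a growing number of snapshots.

There is reason for pessimism. In capture–recapture and occupancy studies, unrestricted heterogeneity in detection destroys identifiability (Link, 2003; Royle, 2006). We show that the same happens with network replicates.

The message of this paper is that *an evolving network can calibrate its own measurements, where the same number of replicates cannot.* We assume throughout that pairs evolve as independent Markov chains and are observed with conditionally independent errors. Rates are time-constant and nondegenerate, and equilibrium edge probabilities are below one half (Assumption 1). We prove three results.

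1. Suppose the initial and equilibrium edge probabilities have bounded rank. Then nine snapshots give every fixed initial subgraph density at the optimal rate $1/n$, although $3\binom n2$ error and speed parameters are unstructured (Theorem 2).
2. Eight snapshots do not permit uniform consistency, even for a stationary Erdős–Rényi network with small error rates. Neither does any fixed number of exact replicates (Theorem 1).
3. With no structure on the initial network or on any rate, $K$ snapshots give error $O(n^{-1}+\exp(-cK))$. For edge density, a term exponential in $K$ is unavoidable (Theorem 3).

We borrow several ideas. Moment restrictions free of unit-specific parameters are the subject of functional differencing (Bonhomme, 2012). Browning and Carro (2014) study heterogeneous binary chains observed without error. Rapid bias decay in long panels is studied by Dhaene and Weidner (2023), and Beyhum et al. (2026) prove exponential decay under regularity conditions. Theorem 3 is a result of that kind for hidden chains.

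Wang et al. (2021) use spectrally balanced weights for matrix completion with an observed sampling pattern. Here the quantities to be balanced are correlated with the responses, so we choose weights sequentially, as in Deshpande et al. (2018). The choice follows Blackwell's (1956) approachability principle, with the barrier potential of Batson et al. (2012) and Allen-Zhu et al. (2015).

Table 1 locates the results. Proofs are in the appendices.

| Structure of edge probabilities | Snapshots | Result | Location |
|---|---|---|---|
| Constant | $K\le8$, or fixed number of replicates | Not identified | Sec. 2.1 (App. A) |
| Bounded rank | $K=9$ | Rate $1/n$ | Secs. 3–4 (Apps. A–C) |
| Smooth graphon | $K=9$ | Confidence intervals | Sec. 5 (App. C) |
| None | $K\asymp\log n$ | Rate $1/n$, confidence intervals | Sec. 6 (App. D) |

*Table 1: Road map. Error rates are pair-specific in every row.*

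## 2 Noisy dynamic network model

Index the $N=\binom n2$ node pairs by $e$. We observe snapshots $Y^{(1)},\dots,Y^{(K)}$ of underlying undirected binary networks $A^{(1)},\dots,A^{(K)}$. Different pairs are independent. Each $(A_e^{(k)})_k$ is a Markov chain with

$$
\mathbb P(A_e^{(1)}=1)=\pi_e,\quad \mathbb P(A_e^{(k+1)}=1\mid A_e^{(k)}=0)=\lambda_e,\quad \mathbb P(A_e^{(k+1)}=0\mid A_e^{(k)}=1)=\mu_e .
$$

We allow any $\pi_e\in[0,1]$, so the initial network may be deterministic. Given all the underlying networks, the observations are independent, with

$$
\mathbb P(Y_e^{(k)}=1\mid A_e^{(k)}=0)=\alpha_e,\qquad \mathbb P(Y_e^{(k)}=0\mid A_e^{(k)}=1)=\beta_e .
$$

Define the *reliability*, *persistence* and *equilibrium edge probability* by

$$
\kappa_e=1-\alpha_e-\beta_e,\qquad \gamma_e=1-\lambda_e-\mu_e,\qquad \tau_e=\lambda_e/(\lambda_e+\mu_e).
$$

**Assumption 1.** For a known $\xi\in(0,1/10)$ and all $e$, we have $|\kappa_e|\ge\xi$, $\gamma_e\in[\xi,1-\xi]$ and $\tau_e\in[\xi,\frac12-\xi]$.

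The condition $\tau_e<1/2$ determines which hidden state is called an edge. No sign restriction on $\kappa_e$ is then needed.

A pattern $H$ has $h$ vertices and $L\ge1$ distinct vertex pairs $f_1,\dots,f_L$. Set $\phi_\ell(x)=x$ if $f_\ell$ is required to be present, and $\phi_\ell(x)=1-x$ if it is required to be absent. For a real array $P=(P_e)$, define

$$
C_H(P)=\mathbb E_\iota\prod_{\ell=1}^L\phi_\ell(P_{\iota(f_\ell)}),
$$

where $\iota$ is a uniformly random injection of $\{1,\dots,h\}$ into the nodes. Our main target is the subgraph density $C_H(A^{(1)})$. Unless otherwise stated, positive constants $c,C$ depend only on $\xi$ and $H$.

### 2.1 Model identifiability

Let $\Omega$ be a set of values for the pair-specific nuisance parameters. We call two densities $t,t'$ *confounded over $\Omega$* if there are finitely supported distributions $G,G'$ on $\Omega$ such that the following two models give the data the same law for every $n$. In the first, $\pi_e\equiv t$ and the nuisance parameters are iid from $G$. In the second, $\pi_e\equiv t'$ and they are iid from $G'$.

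**Theorem 1.** Fix $t\in(\xi,\frac12-\xi)$. In each of the following settings, for any nonempty open set $\Omega$ of nuisance values, $t$ is confounded over $\Omega$ with every sufficiently close $t'$.

(a) $K\le8$, the network is stationary ($\tau_e=\pi_e$), and the nuisance is $(\alpha_e,\beta_e,\gamma_e)$.

(b) $K$ is any fixed integer, the network is static ($\lambda_e=\mu_e=0$), and the nuisance is $(\alpha_e,\beta_e)$.

(c) $K$ is any fixed integer and the nuisance is $(\alpha_e,\beta_e,\gamma_e,\tau_e)$.

In each setting, and for every $H$, no estimator of $C_H(A^{(1)})$ is consistent uniformly over the density and over deterministic nuisance arrays with values in $\Omega$.

For example, $\Omega$ may require all error rates to be below 1%. Part (c) shows that a fixed number of snapshots cannot suffice unless the evolution has some structure.

**Remark 1.** If we know only that $\alpha_e+\beta_e\le3/4$, even infinitely many replicates fail. For density $1/5$, draw $(\alpha_e,\beta_e)$ as $(\frac14,\frac14)$ or $(\frac12,\frac14)$ with probabilities $\frac34,\frac14$. For density $2/5$, draw it as $(\frac14,\frac14)$ or $(\frac14,\frac12)$ with equal probabilities. In both cases, each pair produces coin tosses whose success probability is $\frac14,\frac12,\frac34$ with probabilities $\frac35,\frac15,\frac15$.

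## 3 Method of moments estimation of edge probabilities

Fix a pair and omit its subscript. Write $d_{kl}=Y^{(k)}-Y^{(l)}$, and define

$$
\begin{aligned}
U&=d_{12}d_{43},\qquad U'=d_{12}d_{54},\qquad Q=d_{14}d_{23}-d_{25}d_{34}+2U,\\
B&=d_{16}d_{25}d_{34}+2d_{12}d_{34}d_{56},\\
S_0&=B(d_{87}-d_{98}),\qquad S_1=d_{14}d_{23}d_{56}d_{98},\qquad S_2=Bd_{87}.
\end{aligned}
$$

Also put

$$
v=\tau(1-\tau),\quad r=\pi+\tau-2\pi\tau,\quad u=\kappa^2\gamma(1-\gamma)^2,\quad w=\kappa^4v\gamma^3(1-\gamma)^3 .
$$

**Proposition 1.** For every initial probability $\pi$,

$$
\mathbb EU=uv,\quad \mathbb EU'=uv\gamma,\quad \mathbb EQ=ur,\quad \mathbb ES_0=w,\quad \mathbb ES_1=wr,\quad \mathbb ES_2=\kappa^4v\gamma^3(1-\gamma)^2 .
$$

Thus $S_1-rS_0$ and $rU-vQ$ have mean zero, whatever the values of $\alpha,\beta,\gamma$. The edge probability at time $k$ is

$$
\pi^{(k)}=F_k(r,v,\gamma)=\frac{1-\sqrt{1-4v}}2+\gamma^{k-1}\frac{r-2v}{\sqrt{1-4v}},
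$$

and $F_1$ does not involve $\gamma$.

We collect the identities into a linear system. For each pair, let

$$
\theta_e=\begin{pmatrix}r\\v\\\gamma\end{pmatrix},\qquad
z_e=\begin{pmatrix}\xi^{-24}S_1\\0\\U'\end{pmatrix},\qquad
W_e=\begin{pmatrix}\xi^{-24}S_0&0&0\\-U&Q&0\\0&0&U\end{pmatrix}.
$$

Then $\theta_e$ lies in the box $\mathcal B=[0,1]\times[0,\frac14-\xi^2]\times[0,1]$, on which $F_k$ is smooth. *For the main target, $k=1$, we delete the third coordinate everywhere.* Write $q\in\{2,3\}$ for the resulting dimension.

Assumption 1 gives $w,ur,uv\ge\xi^{12}$ and $uv\le1$. Since $2|x_1x_2|\le\xi^{-12}x_1^2+\xi^{12}x_2^2$, we obtain, with $c_0=\xi^{12}/2$,

$$
\mathbb E(z_e-W_e\theta_e)=0,\qquad x^\top(\mathbb EW_e)x\ge c_0|x|^2\quad(x\in\mathbb R^q). \tag{1}
$$

We identify a symmetric $\mathbb R^q$-valued $n\times n$ array with the block-diagonal matrix formed by its $q$ coordinate matrices. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Give $\theta$ any diagonal entries in $\mathcal B$. Other arrays indexed by pairs have zero diagonal. In terms of singular values, the *effective dimension* of $\theta$ is

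$$
D=1+\sum_j\min\{1,\sigma_j(\theta)/\sqrt n\}.
$$

Assign each pair independently and uniformly to one of three folds, with indicators $\chi_{1e},\chi_{2e},\chi_{3e}$. Our initial estimator is a matrix Dantzig selector (Candès and Plan, 2011) based on the first fold:

$$
\hat\theta\in\operatorname{argmin}\Big\{\|\vartheta\|_*:\ \vartheta_{ij}=\vartheta_{ji}\in\mathcal B,\ \big\|\big(\chi_{1e}(z_e-W_e\vartheta_e)\big)_e\big\|\le C_0\sqrt n\Big\}.
$$

Here $C_0$ is a sufficiently large constant depending on $\xi$. The program is convex. If it is infeasible, set $\hat\theta=0$.

**Proposition 2.** Under Assumption 1, $\mathbb E\|\hat\theta-\theta\|_F^2\le CnD$ and $\mathbb E\|\hat\theta-\theta\|_*\le C\sqrt n\,D$.

## 4 Subgraph density estimation

Fix $k\le9$. Let $T(\vartheta)=C_H(F_k(\vartheta))$, with $F_k$ applied to each pair, and let $b_e(\vartheta)=N\nabla_{\vartheta_e}T(\vartheta)$. For the plug-in estimator $T(\hat\theta)$, Proposition 2 gives an error of order $\sqrt{D/n}$. We now improve this to $D/n$.

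A standard bias correction would weight the residual of pair $e$ by $(\mathbb EW_e)^{-\top}b_e$. However, each $\mathbb EW_e$ has its own parameters and only nine binary observations, so it cannot be estimated consistently. We instead choose weights whose errors nearly cancel in operator norm.

Let $b_0$ be a constant bound on $|b_e|$ (Lemma 3). Put $\hat b_e=b_e(\hat\theta)$ and $\Gamma=b_0/c_0$, and let $m_0$ be a constant bound on $\Gamma\|W_e\|+b_0$. Start from the array $M=0$, and visit the pairs of the second fold in uniformly random order. At pair $e$, do the following.

1. Form $\widetilde M=\{M\oplus(-M)\}/(2m_0)$ and $G=(yI-\widetilde M)^{-1}$, where $y>\lambda_{\max}(\widetilde M)$ solves $\operatorname{tr}G^2=1$.
2. For $j\le q$, let $a_j$ be the entry at $e$ of block $j$ of $G^2$, minus the entry at $e$ of block $q+j$. Set $g_e=-\Gamma a/|a|$, or $g_e=0$ if $a=0$.
3. Read the data of pair $e$, and set $M_e=W_e^\top g_e-\hat b_e$.

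Each weight is fixed before the data it multiplies are read. The third fold is unused, which ensures that the next pair is always drawn from many candidates. The estimator is

$$
\widehat C_H^{(k)}=T(\hat\theta)+\frac3N\sum_{e:\chi_{2e}=1}g_e^\top(z_e-W_e\hat\theta_e).
$$

For fixed $H$ it is computed in polynomial time, and it does not require knowledge of $D$. We can now state the main result.

**Theorem 2.** Suppose Assumption 1 holds and $K=9$.

(a) For every $H$ and $k\le9$,

$$
\mathbb E\big|\widehat C_H^{(k)}-C_H(A^{(k)})\big|\le CD/n .
$$

For $k=1$, $D$ depends only on $(\pi_e)$ and $(\tau_e)$.

(b) Suppose the matrices $(\pi_{ij})$ and $(\tau_{ij})$, with diagonal entries in the same ranges as their other entries, have rank at most $R$. Then, uniformly over all $(\alpha_e,\beta_e,\gamma_e)_e$ allowed by Assumption 1,

$$
\mathbb E\big|\widehat C_H^{(1)}-C_H(A^{(1)})\big|\le CR^2/n .
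$$

(c) For every $H$ and $R\ge1$, every estimator has worst-case error at least $c/n$ over the class in (b), for large $n$.

Theorems 1(a) and 2(b) together show that nine is the exact number of snapshots required in the bounded-rank model. That model includes block models with unknown memberships, degree correction or mixed membership. No eigenvalue gap or separation between communities is needed.

## 5 Inference and dynamic comparison of subgraph densities

For inference about a population of nodes we use a graphon model. See Dufour and Olhede (2026) for graphon models of edge processes.

**Assumption 2.** The nodes have iid uniform latent positions $\zeta_i\in[0,1]^p$, conditional on which the model of Section 2 holds. There are fixed symmetric measurable functions, with values in the permitted ranges, such that $\pi_{ij}=\pi(\zeta_i,\zeta_j)$ and $\tau_{ij}=\tau(\zeta_i,\zeta_j)$. For targets with $k>1$, also $\gamma_{ij}=\gamma(\zeta_i,\zeta_j)$. The remaining rates may depend arbitrarily on $n$, the pair and all the positions.

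Let $t_H^{(k)}=\mathbb EC_H(A^{(k)})$ be the population density, and let $\hat\pi^{(k)}=F_k(\hat\theta)$. Define

$$
\varphi^{(k)}(x)=\sum_{a=1}^h\Big\{\mathbb E\Big[\prod_\ell\phi_\ell(\pi^{(k)}_{f_\ell})\,\Big|\,\zeta_a=x\Big]-t_H^{(k)}\Big\},
$$

$$
\hat\varphi_i^{(k)}=\sum_{a=1}^h\Big\{\mathbb E_\iota\Big[\prod_\ell\phi_\ell(\hat\pi^{(k)}_{\iota(f_\ell)})\,\Big|\,\iota(a)=i\Big]-C_H(\hat\pi^{(k)})\Big\}.
$$

**Corollary 1.** Suppose Assumptions 1 and 2 hold and $K=9$. Then $\mathbb E|\widehat C_H^{(k)}-C_H(A^{(k)})|\to0$. If the functions in Assumption 2 are Hölder of order $\nu>p/2$, this error is $O(n^{-2\nu/(2\nu+p)})$, and

$$
\sqrt n\big(\widehat C_H^{(k)}-t_H^{(k)}\big)=\frac1{\sqrt n}\sum_i\varphi^{(k)}(\zeta_i)+o_{\mathbb P}(1),\qquad
\frac1n\sum_i\big\{\hat\varphi_i^{(k)}-\varphi^{(k)}(\zeta_i)\big\}^2=o_{\mathbb P}(1).
$$

The noiseless density $C_H(A^{(k)})$ has the same expansion (cf. Bickel et al., 2011), so in this setting the noise has no first-order cost. Estimators for finitely many patterns and times are jointly asymptotically normal. In particular, for the change $t_H^{(9)}-t_H^{(1)}$, a normal confidence interval with standard error

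$$
n^{-1}\Big\{\sum_i(\hat\varphi_i^{(9)}-\hat\varphi_i^{(1)})^2\Big\}^{1/2}
$$

is asymptotically valid, provided $\varphi^{(9)}-\varphi^{(1)}$ has positive variance. This proviso excludes a stationary network.

## 6 Estimation without structure

We now let $A^{(1)}$ be any deterministic network and impose only Assumption 1. A long sequence does not in general reveal individual initial edges, because each chain forgets its starting state. Proposition 1 nevertheless gives a nearly unbiased surrogate for each of them, since

$$
\mathbb E(S_0-2S_1)=\rho\,(1-2A^{(1)}_e),\qquad \rho=w(1-2\tau)\ge2\xi^{13}. \tag{2}
$$

We use the later snapshots to remove the factor $\rho$. Divide those after the ninth into $J=\lfloor(K-9)/18\rfloor$ blocks of length 18. On block $i$, compute

$$
V_i=S_0\cdot S_0-4\,U\cdot U'\cdot S_2 .
$$

Within each product, the factors use successive disjoint stretches of the block, of lengths $9,9$ and $4,5,8$ respectively. With $\eta=\xi^{26}/48^2$, define

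$$
\widehat A_e=\frac12-\frac{\sqrt\eta}2\,(S_0-2S_1)\sum_{j=0}^J\binom{2j}j4^{-j}\prod_{i=1}^j(1-\eta V_i),
$$

where $S_0-2S_1$ uses the first nine snapshots. Write $\dot C_e(P)=N\,\partial C_H(P)/\partial P_e$, and put

$$
\sigma_n^2=\frac1N\sum_e\dot C_e(A^{(1)})^2\operatorname{Var}\widehat A_e,\qquad
\hat\sigma_n^2=\frac1N\sum_e\dot C_e(\widehat A)^2\,\widehat A_e(\widehat A_e-1).
$$

**Theorem 3.** Suppose Assumption 1 holds, $A^{(1)}$ is deterministic and $K\ge9$.

(a) For every $H$, $\mathbb E|C_H(\widehat A)-C_H(A^{(1)})|\le C\{n^{-1}+\exp(-cK)\}$.

(b) If $K\ge C\log n$ for a sufficiently large $C$, and $\liminf\sigma_n^2>0$, then

$$
\sqrt N\,\{C_H(\widehat A)-C_H(A^{(1)})\}/\hat\sigma_n\overset d\to\mathcal N(0,1).
$$

(c) Every estimator of the initial edge density has worst-case mean absolute error at least $\frac12(11^{-K}-N^{-1/2})$. This holds even if the evolution rates are common to all pairs and known.

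## 7 Conclusions and future work

Within the Markov model of Section 2, subgraph densities can be estimated without modelling how error rates vary across pairs. The price is exactly nine snapshots under bounded-rank edge probabilities. Without structure, order $\log n$ snapshots recover the rate $1/n$.

These results concern identifiability and rates. The constants are conservative and deteriorate quickly as $\xi\to0$. The signal $w$ is small even at favourable parameter values, and we have not studied finite-sample performance. Nor do we claim that the dependence on $D$ is optimal when $D$ grows. Efficient choices of moments, sparse networks, dependent pairs and time-varying error rates remain to be studied.

## Appendix A. Theory for identification

### A.1 Moment identities

*Proof of Proposition 1.* Each statistic is a linear combination of products of differences $d_{kl}$, and no time index repeats within a product. Given the underlying chain, a product of $m$ such differences has mean $\kappa^m$ times the same product computed from $A$. We may therefore assume $Y=A$.

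Put $\epsilon=1-\gamma$ and $s=1-2\tau$, so that $s^2=1-4v$. Represent functions on $\{0,1\}$ in the basis $(1,x)$, where $x(a)=a-\tau$ and $x^2=v+sx$. The transition operator is $\mathsf T=\operatorname{diag}(1,\gamma)$, and multiplication by $x$ is the matrix $\mathsf X$ below:

$$
\mathsf X=\begin{pmatrix}0&v\\1&s\end{pmatrix},\qquad
\mathsf J=\begin{pmatrix}0&-v\\1&0\end{pmatrix},\qquad
\mathsf L=\mathsf{XJ}-\mathsf{JX}=\begin{pmatrix}2v&vs\\s&-2v\end{pmatrix}.
$$

We have $\mathsf{TJT}=\gamma\mathsf J$ and $\mathsf J^2=-vI$. For $\mathsf D=\operatorname{diag}(a,b)$ we have $\mathsf{XD}-\mathsf{DX}=(a-b)\mathsf J$.

For a statistic $Z$ of times $k,\dots,l$, let $[Z]$ be the operator $f\mapsto\mathbb E\{Zf(A^{(l)})\mid A^{(k)}=\cdot\}$. If $Z'$ begins at time $l+1$, the Markov property gives

$$
[ZZ']=[Z]\mathsf T[Z'],\qquad [d_{k-1,l+1}Z]=\mathsf{XT}[Z]\mathsf T-\mathsf T[Z]\mathsf{TX}.
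$$

Hence

$$
[d_{12}]=\mathsf{XT}-\mathsf{TX}=\epsilon\mathsf J,\qquad [d_{14}d_{23}]=\gamma\epsilon\mathsf L,\qquad [d_{12}d_{34}d_{56}]=-v\gamma\epsilon^3\mathsf J .
$$

Since $\mathsf{TLT}=\gamma s\mathsf X+\operatorname{diag}(2v,-2v\gamma^2-\gamma s^2)$, we also get

$$
[d_{16}d_{25}d_{34}]=\gamma\epsilon(\gamma+2v\epsilon^2)\mathsf J,\qquad\text{and so}\qquad [B]=\gamma^2\epsilon\mathsf J .
$$

Now $\mathbb E(d_{l+j+1,l+j}\mid A^{(l)})=-\gamma^j\epsilon\,x(A^{(l)})$, and $\mathsf Jx$ is the constant function $-v$. Therefore

$$
\mathbb EU=v\gamma\epsilon^2,\quad \mathbb EU'=v\gamma^2\epsilon^2,\quad \mathbb ES_2=v\gamma^3\epsilon^2,\quad \mathbb ES_0=v\gamma^3\epsilon^3,
$$

regardless of the initial state.

Finally, $r=2v+s(\pi-\tau)$. The first column of $\mathsf L$ gives

$$
\mathbb E(d_{14}d_{23})=\gamma\epsilon r,\qquad \mathbb E(d_{25}d_{34})=\gamma\epsilon\{2v+\gamma s(\pi-\tau)\},
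$$

so $\mathbb EQ=\gamma\epsilon^2r$. The factor $d_{56}d_{98}$ is a shift of $U'$, and has conditional mean $v\gamma^2\epsilon^2$ given the first four times. Thus $\mathbb ES_1=rv\gamma^3\epsilon^3$. ∎

### A.2 Non-identifiability

We begin with two supporting lemmas.

**Lemma 1.** Let $P_{t,\omega}$, $\omega\in\Omega$, be probability vectors on a finite set, continuous in $t$. Suppose that every function with mean zero under all $P_{t_0,\omega}$ has mean zero under all $P_{t,\omega}$. Then, for $t$ close to $t_0$, some finite mixture of the $P_{t,\omega}$ equals a finite mixture of the $P_{t_0,\omega}$.

*Proof.* Choose a basis $P_{t_0,\omega_1},\dots,P_{t_0,\omega_m}$ of the span of the $P_{t_0,\omega}$. By hypothesis this span contains every $P_{t,\omega}$. We can therefore write

$$
m^{-1}\sum_iP_{t,\omega_i}=\sum_ic_i(t)P_{t_0,\omega_i}.
$$

The $c_i(t)$ are continuous, sum to one, and equal $1/m$ at $t_0$. They are thus positive near $t_0$. ∎

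**Lemma 2.** The hypothesis of Lemma 1 holds for the law of one pair in setting (a) of Theorem 1, for every $t_0\in(0,\frac12)$.

*Proof.* We may take $K=8$. Write a function on $\{0,1\}^8$ as a multilinear polynomial $\psi(y)=\sum_Ic_I\prod_{k\in I}y_k$. Its mean is $\mathbb E\psi(\alpha\mathbf 1+\kappa A)$, which is a polynomial in $(t,\gamma,\alpha,\kappa)$. If this mean vanishes on $\Omega$ at $t=t_0$, it vanishes identically at $t=t_0$. We must show that it vanishes for all $t$.

The part of $\psi$ of degree $m$ contributes the part of the mean of degree $m$ in $(\alpha,\kappa)$. We may therefore take $\psi$ homogeneous of degree $m$ and use induction, the case $m=0$ being trivial.

The derivative of the mean in $\alpha$ is the mean of $\sum_k\partial_k\psi$, which has degree $m-1$. It vanishes at $t_0$, and so for all $t$ by induction. Hence

$$
\mathbb E\psi(\alpha\mathbf 1+\kappa A)=\kappa^mR(t,\gamma) \tag{3}
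$$

for a polynomial $R$ with $R(t_0,\cdot)=0$.

We evaluate (3) at three points. At $(\alpha,\kappa)=(1,0)$ it gives $\sum_Ic_I=0$. Let $h_1,\dots,h_{m-1}$ be the gaps between successive elements of $I$. At $(0,1)$, it gives

$$
R(t,\gamma)=\sum_Ic_I\,t\prod_{i=1}^{m-1}\{t+(1-t)\gamma^{h_i}\}=\sum_{j=1}^{m-1}t^{m-j}(1-t)^jE_j(\gamma).
$$

Here $E_j$ is the sum over $I$ of $c_I$ times the $j$th elementary symmetric polynomial in $\gamma^{h_1},\dots,\gamma^{h_{m-1}}$. At $(1,-1)$, it gives $R(1-t,\gamma)=(-1)^mR(t,\gamma)$, because $1-A$ is the stationary chain with parameters $(1-t,\gamma)$. Thus $E_{m-j}=(-1)^mE_j$.

The gaps are positive and sum to at most 7, so the exponents in $E_j$ lie in $[j,\,8-m+j]$. For $j\le m/2$, the symmetry narrows this range to $[m-j,\,8-m+j]$. Also $E_j(1)=0$, so a nonzero $E_j$ has at least two terms. Consequently, among $1\le j\le m/2$, only $j\ge m-3$ can contribute.

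If $m\ne4$, this leaves at most the index $j=\lfloor m/2\rfloor$. With $v=t(1-t)$, the polynomial $R$ is then $0$, $v^jE_j$ or $v^j(2t-1)E_j$. In each case $R(t_0,\cdot)=0$ forces $R=0$.

If $m=4$, then $R=vE_1+v^2(E_2-2E_1)$, and

$$
E_2-2E_1=\sum_Ic_I\prod_{i=1}^3(1-\gamma^{h_i})
$$

is divisible by $(1-\gamma)^3$. Since $R(t_0,\cdot)=0$, so is $E_1$. But $E_1$ is also divisible by $\gamma^3$ and has degree at most 5. Hence $E_1=0$, then $E_2=0$, and $R=0$. ∎

*Proof of Theorem 1.* We apply Lemma 1 with $t_0=t$. Its hypothesis holds in setting (a) by Lemma 2.

In setting (b), let $f(x)$ be the mean of $\psi$ under iid Bernoulli$(x)$ sampling. If $(1-t)f(\alpha)+tf(1-\beta)$ vanishes on an open set, it vanishes identically. Setting $1-\beta=\alpha$ gives $f=0$.

In setting (c), the mean of $\psi$ is a polynomial which is affine in $\pi$. Relabelling the hidden states shows that it is invariant under

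$$
(\pi,\alpha,\beta,\gamma,\tau)\mapsto(1-\pi,1-\beta,1-\alpha,\gamma,1-\tau).
$$

If it vanishes identically at $\pi=t$, it does so at $1-t\ne t$, and hence for every $\pi$.

Independence across pairs extends equality of the mixtures to the whole data set. In the two models, $C_H(A^{(1)})$ converges in probability to $\prod_\ell\phi_\ell(t)$ and $\prod_\ell\phi_\ell(t')$ (Lemma 4). We can choose $t'$ so that these limits differ. A uniformly consistent estimator would be consistent under both mixtures, which is impossible. ∎

## Appendix B. Theory for estimation of edge probabilities

We use three standard facts.

**(F1)** A symmetric $n\times n$ matrix with independent centered upper-triangular entries bounded by $b$ has norm at most $Cb\sqrt n$ with probability at least $1-4\exp(-n)$. The same bound holds in expectation (Vershynin, 2018, Corollary 4.4.8).

**(F2)** For independent uniform signs $\varepsilon_e$ and 1-Lipschitz maps $f_e$ vanishing at zero, $\mathbb E\sup_x|\sum_e\varepsilon_ef_e(x_e)|\le2\,\mathbb E\sup_x|\sum_e\varepsilon_ex_e|$ over any bounded set (Ledoux and Talagrand, 1991, Theorem 4.12).

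**(F3)** A function of $N$ independent variables, each of which can change it by at most $b$, has variance at most $Nb^2$ (the Efron–Stein inequality).

The argument follows the usual pattern for nuclear norm estimators (Negahban and Wainwright, 2012).

*Proof of Proposition 2.* For $j\ge0$, let $Z_j$ be the supremum of

$$
\Big|\sum_ex_e^\top\big(\chi_{1e}W_e-\tfrac13\mathbb EW_e\big)x_e\Big|
$$

over symmetric arrays with entries in $[-1,1]$ and $\|x\|_*\le2^j\sqrt n$. Symmetrize, and write each product of coordinates as $x_ax_b=\frac14\{(x_a+x_b)^2-(x_a-x_b)^2\}$. Apply (F2) conditionally on the bounded matrices $\chi_{1e}W_e$. Duality of the nuclear and operator norms, with (F1), then gives $\mathbb EZ_j\le C_12^jn$.

By (F3), $\operatorname{Var}Z_j\le Cn^2$. Thus $Z=\sum_j\{Z_j-(C_1+1)2^jn\}_+$ satisfies

$$
\mathbb EZ\le\sum_j\operatorname{Var}(Z_j)/(2^jn)\le Cn .
$$

Let $\Delta=\hat\theta-\theta$, and use the least $j$ with $\|\Delta\|_*\le2^j\sqrt n$. By (1),

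$$
\frac{c_0}3\sum_e|\Delta_e|^2\le\sum_e\chi_{1e}\Delta_e^\top W_e\Delta_e+C(\sqrt n\|\Delta\|_*+n)+Z. \tag{4}
$$

By (1) and (F1), $\theta$ is feasible except on an event of probability at most $C\exp(-n)$. That event contributes at most a constant to either expectation, because $\Delta$ has bounded entries. When $\theta$ is feasible, $\|(\chi_{1e}W_e\Delta_e)_e\|\le2C_0\sqrt n$, so the first sum on the right of (4) is at most $C\sqrt n\|\Delta\|_*$. Including the diagonal entries,

$$
\|\Delta\|_F^2\le C(\sqrt n\|\Delta\|_*+n+Z). \tag{5}
$$

Write $\theta=\theta'+\theta''$, where $\theta'$ retains the singular values exceeding $\sqrt n$. Then $\operatorname{rank}\theta'\le D$ and $\|\theta''\|_*\le\sqrt nD$. Let $\Pi$ project onto the kernel of $\theta'$, and put $\Delta''=\Pi\Delta\Pi$ and $\Delta'=\Delta-\Delta''$. Then $\operatorname{rank}\Delta'\le2D$ and $\|\Delta'\|_F\le\|\Delta\|_F$. Minimality of $\hat\theta$ gives

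$$
\|\theta'\|_*+\|\theta''\|_*\ge\|\theta+\Delta\|_*\ge\|\theta'\|_*+\|\Delta''\|_*-\|\theta''\|_*-\|\Delta'\|_* .
$$

Hence $\|\Delta\|_*\le2\sqrt{2D}\,\|\Delta\|_F+2\sqrt nD$. Combining this with (5) yields

$$
\|\Delta\|_F^2+\sqrt n\|\Delta\|_*\le C(nD+Z).
$$

Taking expectations completes the proof. ∎

## Appendix C. Theory for subgraph densities

**Lemma 3.** On $\mathcal B$-valued arrays, $|b_e|\le C$ and $\sum_e|b_e(\vartheta)-b_e(\vartheta')|^2\le C\sum_e|\vartheta_e-\vartheta_e'|^2$.

*Proof.* The function $T$ averages a function of $\vartheta_{\iota(f_1)},\dots,\vartheta_{\iota(f_L)}$ with bounded first and second derivatives. Each $\iota(f_\ell)$ is uniform on the $N$ pairs, which gives the first bound. By Cauchy–Schwarz,

$$
|\nabla^2T[x,x']|\le C\sum_{\ell,\ell'}\mathbb E_\iota|x_{\iota(f_\ell)}||x'_{\iota(f_{\ell'})}|\le\frac CN\Big(\sum_e|x_e|^2\sum_e|x_e'|^2\Big)^{1/2}.
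$$

Integrating along a segment gives the second bound. ∎

**Lemma 4.** Let $X_e$ be independent, with means $p_e$ and $\mathbb EX_e^2\le C$. Then $|\dot C_e(p)|\le C$, and

$$
\mathbb E\Big\{C_H(X)-C_H(p)-\frac1N\sum_e\dot C_e(p)(X_e-p_e)\Big\}^2\le\frac C{n^3},\qquad
\mathbb E\{\dot C_e(X)-\dot C_e(p)\}^2\le\frac Cn .
$$

In particular, $\mathbb E|C_H(X)-C_H(p)|\le C/n$.

*Proof.* Expand the multilinear function $C_H(X)$ in the orthogonal products $\prod_{e\in I}(X_e-p_e)$, $|I|\le L$. If $I$ covers $j$ nodes, its coefficient is $O(n^{-j})$, and there are $O(n^j)$ such sets. A single pair has $j=2$, and larger sets have $j\ge3$. This proves the first two bounds.

In $\dot C_e(X)$, consider a nonempty $I$, not containing $e$, such that $I\cup\{e\}$ covers $j\ge3$ nodes. Its coefficient is $O(n^{2-j})$, and there are $O(n^{j-2})$ such sets. This proves the third bound. ∎

**Lemma 5.** Let $\mathcal F$ be generated by the first fold and its data. The final array $M$ satisfies $\mathbb E(\|M\|\mid\mathcal F)\le6m_0\sqrt{2qn}$.

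*Proof.* Define

$$
\Phi(\widetilde M)=\min_{y>\lambda_{\max}(\widetilde M)}\{y+\operatorname{tr}(yI-\widetilde M)^{-1}\}.
$$

Then $\Phi(0)=2\sqrt{2qn}$ and $\Phi(\widetilde M)\ge\|M\|/(2m_0)$. The minimizer is the value of $y$ used in step 1. Since $\operatorname{tr}G^2=1$, we have $\|G\|\le1$ and $\operatorname{tr}G\le\sqrt{2qn}$.

Visiting $e=\{i,j\}$ adds to $\widetilde M$ a symmetric matrix $E$ with $\|E\|\le1/2$. For $|x|\le1/2$ we have $(1-x)^{-1}\le1+x+2x^2$. Applying this to $G^{1/2}EG^{1/2}$, with $y$ held fixed, gives

$$
\Phi(\widetilde M+E)-\Phi(\widetilde M)\le\operatorname{tr}(G^2E)+2\operatorname{tr}(G^2EGE). \tag{6}
$$

Let $N_2,N_3$ be the sizes of the second and third folds. Condition on $\mathcal F$, on these sizes, and on the pairs already visited and their data. The first term in (6) equals $a^\top M_e/m_0$. Given also the identity of $e$, its data are still unread, so (1) gives

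$$
\mathbb E(a^\top M_e)=g_e^\top(\mathbb EW_e)a-a^\top\hat b_e\le-\Gamma c_0|a|+b_0|a|=0 .
$$

For the second term, consider one of the $2q$ diagonal blocks $P$ of $G$, and put $P'=P^2$. The corresponding block of $E$ has an entry $x$, with $|x|\le1/2$, at $(i,j)$ and $(j,i)$. Since $P$ and $P'$ are positive definite, its contribution is

$$
2x^2(P_{ii}P'_{jj}+P_{jj}P'_{ii}+2P_{ij}P'_{ij})\le P_{ii}P'_{jj}+P_{jj}P'_{ii}.
$$

The right side is nonnegative. Its sum over all pairs and blocks is at most $\operatorname{tr}G\operatorname{tr}G^2\le\sqrt{2qn}$.

The next pair is uniform among the unvisited pairs outside the first fold, of which there are at least $N_3+1$. Each of the $N_2$ steps therefore increases $\Phi$ by at most $\sqrt{2qn}/(N_3+1)$ in expectation. Finally, with $m=N_2+N_3$,

$$
\mathbb E\Big(\frac{N_2}{N_3+1}\,\Big|\,\mathcal F\Big)=2^{-m}\sum_{j=0}^{m-1}\binom m{j+1}\le1 .
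$$

The final potential thus has conditional mean at most $3\sqrt{2qn}$. ∎

*Proof of Theorem 2.* (a) With $\Delta=\hat\theta-\theta$, the definition of $M_e$ gives

$$
\begin{aligned}
\widehat C_H^{(k)}-T(\theta)={}&\Big\{T(\hat\theta)-T(\theta)-\frac1N\sum_e\hat b_e^\top\Delta_e\Big\}+\frac1N\sum_e(1-3\chi_{2e})\hat b_e^\top\Delta_e\\
&-\frac3N\sum_eM_e^\top\Delta_e+\frac3N\sum_{e:\chi_{2e}=1}g_e^\top(z_e-W_e\theta_e).
\end{aligned}
$$

We bound the expected absolute value of each term.

The first is at most $C\|\Delta\|_F^2/N$ by Lemma 3. It contributes $CD/n$ by Proposition 2.

In the second, replacing $\hat b_e$ by $b_e(\theta)$ costs at most $C\|\Delta\|_F^2/N$. The array $((1-3\chi_{2e})b_e(\theta))_e$ is bounded, centered and independent across pairs. By (F1), what remains is at most $C\sqrt n\|\Delta\|_*/N$, except on an exponentially unlikely event where it is bounded. This term also contributes $CD/n$.

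The third is at most $C\|M\|\|\Delta\|_*/N$. Since $\Delta$ is $\mathcal F$-measurable, Lemma 5 and Proposition 2 bound its mean by $CD/n$.

The fourth, taken in the order of visits, is $3/N$ times a sum of at most $N$ bounded martingale differences, by (1). It contributes $C/\sqrt N$.

Finally, $T(\theta)=C_H(\pi^{(k)})$, and Lemma 4 gives $\mathbb E|C_H(A^{(k)})-T(\theta)|\le C/n$.

(b) The rank of an entrywise product is at most the product of the ranks. The matrices $r$ and $v$ therefore have ranks at most $2R+R^2$ and $R+R^2$, so $D\le6R^2$.

(c) Take known parameters common to all pairs, with $\alpha=\beta=1/4$, $\gamma=1/2$ and $\pi=\tau=t$. Choose $t$ so that the polynomial $\prod_\ell\phi_\ell(t)$ has nonzero derivative there. By Lemma 4, $C_H(A^{(1)})$ is a fixed nonconstant affine function of the edge density, up to $O(n^{-3/2})$ in mean.

Given the data, the $A^{(1)}_e$ are independent, with success probabilities bounded away from 0 and 1. By the Berry–Esseen theorem, the edge density then has conditional mean absolute distance at least $c/\sqrt N$ from any point, for large $n$. ∎

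*Proof of Corollary 1.* We apply Theorem 2 conditionally on the positions, and bound $D$ by the approximations used by Chatterjee (2015) and Xu (2018). Suppose a coordinate matrix of $\theta$ is within Frobenius distance $\delta$ of a matrix of rank at most $m$. Then $\sum_{j>m}\sigma_j^2\le\delta^2$, so by Cauchy–Schwarz it contributes at most $m+\delta$ to $D$.

For any $\epsilon>0$, a bounded measurable function is within $\epsilon$ in $L^2$ of a step function on a product partition. This gives a fixed $m$ with $\mathbb E\delta\le\epsilon n+C\sqrt n$. Hence $\mathbb ED=o(n)$, which proves consistency.

In the Hölder case, let constants depend on the functions, and note that $r$ and $v$ are Hölder too. Piecewise Taylor expansion in the first argument gives rank at most $m$ and entrywise error $Cm^{-\nu/p}$. Since $m\sigma_{2m}^2\le\delta^2$, we get $\sigma_j\le Cnj^{-1/2-\nu/p}$. As $\nu>p/2$, summation gives $D\le Cn^{p/(2\nu+p)}=o(\sqrt n)$. This proves the rate.

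Together with Lemma 4, it also shows that $\widehat C_H^{(k)}-C_H(\pi^{(k)})=o_{\mathbb P}(n^{-1/2})$. The quantity $C_H(\pi^{(k)})$ is a bounded U-statistic in the positions, and its Hoeffding (1948) projection is the stated expansion.

Let $\tilde\varphi_i$ be $\hat\varphi^{(k)}_i$ with $\pi^{(k)}$ in place of $\hat\pi^{(k)}$. Jensen's inequality gives

$$
n^{-1}\sum_i(\hat\varphi^{(k)}_i-\tilde\varphi_i)^2\le C\|\Delta\|_F^2/N=o_{\mathbb P}(1).
$$

Given $\zeta_i$, each conditional average in $\tilde\varphi_i$ is a bounded U-statistic in the other positions. Thus $\mathbb E\{\tilde\varphi_i-\varphi^{(k)}(\zeta_i)\}^2=O(1/n)$, and the last claim follows. ∎

## Appendix D. Theory for estimation without structure

*Proof of Theorem 3.* (a) The means of $U,U',S_0,S_2$ in Proposition 1 do not depend on the initial state. By the Markov property, they are also the conditional means given everything before the stretch on which the statistic is computed. Hence

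$$
\mathbb E(V_i\mid\text{past})=w^2-4w^2v=\rho^2 .
$$

Together with (2), this gives

$$
\mathbb E\widehat A_e=\frac12-\frac12(1-2A_e^{(1)})\,\rho\sqrt\eta\sum_{j=0}^J\binom{2j}j4^{-j}(1-\eta\rho^2)^j .
$$

The infinite series sums to $(\eta\rho^2)^{-1/2}$, and its coefficients are at most one. Thus $|\mathbb E\widehat A_e-A_e^{(1)}|\le C\exp(-cK)$.

Since $|V_i|\le48$ and $\rho^2\ge4\xi^{26}$,

$$
\mathbb E\{(1-\eta V_i)^4\mid\text{past}\}\le1-4\eta\rho^2+11\cdot48^2\eta^2\le1-\eta\rho^2 .
$$

The products in $\widehat A_e$ therefore have geometrically decreasing $L^4$ norms. By Minkowski's inequality, $\mathbb E\widehat A_e^4\le C$ uniformly in $K$. Part (a) now follows from Lemma 4, because $C_H$ is Lipschitz in the maximum norm on bounded arrays.

(b) If $K\ge C\log n$ with $C$ large, the bias of each $\widehat A_e$ is $o(1/n)$, uniformly in $e$. Lemma 4 then gives

$$
\sqrt N\{C_H(\widehat A)-C_H(A^{(1)})\}=\frac1{\sqrt N}\sum_e\dot C_e(A^{(1)})(\widehat A_e-\mathbb E\widehat A_e)+o_{\mathbb P}(1).
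$$

The summands are independent with bounded fourth moments, so Lyapunov's theorem applies.

It remains to show that $\hat\sigma_n^2-\sigma_n^2=o_{\mathbb P}(1)$. By multilinearity, $\dot C_e(\widehat A)$ is independent of $\widehat A_e$. By Lemma 4, replacing it with $\dot C_e(A^{(1)})$ changes $\hat\sigma_n^2$ by $o(1)$ in $L^1$. The resulting summands are independent with bounded variances. Since $A^{(1)}_e$ is binary, $\mathbb E\{\widehat A_e(\widehat A_e-1)\}=\operatorname{Var}\widehat A_e+o(1)$. Chebyshev's inequality completes the argument.

(c) Fix common evolution rates allowed by Assumption 1. Let $P_{a,\kappa}$ be the law of one observed sequence with initial state $a$ and $\alpha=\beta=(1-\kappa)/2$. It is a polynomial of degree at most $K$ in $\kappa$, and $P_{0,0}=P_{1,0}$.

Take $\kappa_j=(K+j)/(3K)$ for $j=0,\dots,K$. Let $l_j=\prod_{i\ne j}\kappa_i/(\kappa_i-\kappa_j)$ be the Lagrange weights for extrapolation to zero. Then

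$$
\sum_jl_j=1,\qquad \sum_jl_j(P_{1,\kappa_j}-P_{0,\kappa_j})=0,\qquad
\Lambda:=\sum_j|l_j|\le\sum_j\frac{(2K)^K}{j!(K-j)!}=\frac{(4K)^K}{K!}\le11^K .
$$

Independently for each pair, draw $j$ with probability $|l_j|/\Lambda$ and set $\kappa_e=\kappa_j$. Under one prior, set $A^{(1)}_e=\mathbb I(l_j>0)$. Under a second, set $A^{(1)}_e=\mathbb I(l_j<0)$.

By the display, the data have the same law under both priors, while the expected edge densities differ by $1/\Lambda$. Under either prior, the realized density is within $1/(2\sqrt N)$ of its expectation in $L^1$. Every estimator therefore has error at least $1/(2\Lambda)-1/(2\sqrt N)$ under one of the priors, and hence at some deterministic parameter value. ∎
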